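# Spike-and-Slab Priors for Consistent Selection and Valid Inference in Non-Gaussian Generalized Additive Models of Nearly Linear Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing theory for Bayesian model selection in non-Gaussian regression allows the true model about $n^{1/3}$ parameters, while the Gaussian theory allows nearly $n$. We close this gap in the exponent. For every $\gamma>0$ we construct a proper spike-and-slab group prior, independent of the responses, whose posterior selects the true model when it has up to $n^{1-\gamma}$ parameters. The design is fixed and may be correlated. The results cover bounded predictors under all canonical links, the probit link, and the negative binomial log link. When the basis approximation error is negligible, simultaneous credible intervals also have asymptotically exact coverage. The prior cancels the bias of the posterior to any prescribed order in the ratio of model size to sample size.

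## 1 Introduction

### 1.1 Model Selection in Generalized Additive Models

Let $y_1,\dots,y_n$ be independent responses from an exponential dispersion family with cumulant function $b$ and link $g$. We absorb the known dispersion into $y$ and $b$. In a generalized additive model (GAM), the log-likelihood of the $i$th observation is

$$\ell(\eta_i;y_i)=y_i\xi(\eta_i)-b(\xi(\eta_i)),\qquad \eta_i=\mu+\sum_{j=1}^pf_j(x_{ij}),\tag{1.1}$$

where $\xi=(g\circ b')^{-1}$. Each $f_j$ is expanded in $d$ basis functions, and only $s_0$ of the $f_j$ are nonzero. Generalized linear models are the case $d=1$.

Bai [2] studied the spike-and-slab group lasso in (1.1) under canonical and non-canonical links. The selection theorem there requires $s_0=O(1)$, and uncertainty quantification is left open. Growing $s_0$ has been treated for generalized linear models [3, 20]. The weakest sparsity condition we know of is $s_0^3\log p=o(n)$, due to Lee, Chae and Martin [15]. See also Li and Lu [17] for a recent Bernstein–von Mises theorem. In Gaussian regression, by contrast, $s_0$ may be nearly as large as $n/\log p$ [25].

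Two obstacles stand in the way. Laplace approximation of the whole posterior is justified when the squared dimension is small compared with $n$ [13]. Also, under a diffuse slab the posterior has a bias of order $s_0d/n$, as does the maximum likelihood estimator [22]. This exceeds the standard error once $s_0d\gg\sqrt n$.

We remove the bias through the prior, and we compare models without Laplace approximation. For $s_0d\le n^{1-\gamma}$, we prove that:

a) the posterior mean has bias $O((s_0d/n)^{K+1})$, for a prescribed order $K$ and a model size cap proportional to $s_0$;

b) the posterior selects the true model, under the signal strength condition familiar from Gaussian regression (up to logarithms if the responses are unbounded);

c) credible intervals for polynomially many linear functionals are simultaneously valid and efficient.

For canonical links, only the slab density changes. For non-canonical links, a change of slab reaches the exponent $3/4$. Beyond that, we also add a small deterministic offset to the predictor.

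The first-order correction is an asymptotically unbiased prior in the sense of Hartigan [9]. Related corrections are due to Firth [8] and, in panel data, Arellano and Bonhomme [1]. Frequentist bias reduction beyond dimension $\sqrt n$ appears in [14, 18]. Our proofs borrow the effective action of field theory [6, 10], the Langevin expansion of Parisi and Wu [21], and the method of Mingo and Speicher [19] for bounding graph sums.

Section 2 defines the prior, Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

### 1.2 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm. Positive constants $c,C$ depend only on the family, the link, $K$, and the constants in the conditions. We put $\omega=1$ if the responses are bounded, and $\omega=\log n$ otherwise.

Let $X_j$ be the $n\times d$ basis matrix of the $j$th covariate. For $S\subset[p]$, let $X_S=[1_n,(X_j)_{j\in S}]$, with column space $V_S$. Thus $\beta_S$ includes the intercept. Let $I(\eta)=\xi'(\eta)^2b''(\xi(\eta))$ be the Fisher information. For a vector $\eta$, define

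$$W(\eta)=\operatorname{diag}(I(\eta_i)),\qquad H_S(\eta)=X_S\{X_S'W(\eta)X_S\}^{-1}X_S'.$$

We use the following standard facts [23]. A density $\rho$ with $-\nabla^2\log\rho\succeq c$ satisfies $\operatorname{Var}F\le c^{-1}\mathbb E\|\nabla F\|^2$. Its 1-Lipschitz functions are sub-Gaussian with variance proxy $c^{-1}$. Its marginals inherit upper and lower bounds on $-\nabla^2\log\rho$.

## 2 The Prior

### 2.1 Graph Polynomials

All graphs are connected and may have loops and multiple edges. The *cycle number* of a graph $G$ is $L(G)=\#\text{edges}-\#\text{vertices}+1$. A graph is *bridgeless* if every edge lies on a cycle. Given a smooth function $a_v$ for each vertex $v$, consider

$$\sum_{(i_v)}\ \prod_{v}a_v(\eta_{i_v})\prod_{\text{edges }uv}H_S(\eta)_{i_ui_v},\tag{2.1}$$

where each index ranges over $[n]$. A *graph polynomial of order* $L\ge1$ is a finite linear combination of sums (2.1) over bridgeless graphs with cycle number $L$. Leaving one index unsummed gives a vector, which we call a *rooted* graph polynomial. The graphs, coefficients and functions $a_v$ below depend only on the family and the link.

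Since

$$\partial (H_S)_{kl}/\partial\eta_i=-(H_S)_{ki}\,I'(\eta_i)\,(H_S)_{il},\tag{2.2}$$

differentiation either acts on a vertex or subdivides an edge. It therefore preserves the cycle number and the absence of bridges.

### 2.2 Definition of the Prior

Fix an integer $K\ge1$, a compact interval $\mathcal J$, a maximal model size $\bar s$ and a penalty $\lambda$. Set $\beta_j=0$ for $j\notin S$. For $|S|\le\bar s$, let

$$\pi(S,\beta_S)\propto e^{-\lambda|S|}\,n^{d|S|/2}\,e^{\Phi_S(\eta)}\,1\{\eta\in\mathcal J^n\},\qquad \eta=X_S\beta_S.\tag{2.3}$$

Given $(S,\beta_S)$, the vector of predictors in (1.1) is $\eta+\Delta_S(\eta)$. We often omit the subscript $S$. The leading correction is

$$\Phi_1(\eta)=\log\det\{X_S'W(\eta)X_S/n\},$$

which corresponds to the square of Jeffreys' density. Its gradient $(I'(\eta_i)H_{ii})_i$ is a rooted graph polynomial of order one.

**Canonical links.** Here $\Delta=0$ and $\Phi=\Phi_1+\dots+\Phi_K$, defined as follows. Let $F$ be a smooth function with positive definite Hessian. Let $F_G$ be obtained by placing $-\nabla^kF$ at each vertex of degree $k$ of $G$, and contracting along each edge with $(\nabla^2F)^{-1}$. Define the formal power series

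$$\Gamma_\nu[F]=F+\frac\nu2\log\det\nabla^2F-\sum_G\frac{\nu^{L(G)}}{|\operatorname{Aut}G|}F_G,$$

where the sum is over bridgeless graphs with all degrees at least three. With $\psi(\beta)=\sum_ib((X_S\beta)_i)$, we require

$$\Gamma_\nu\Big[\psi-\sum_{L\ge1}\nu^L\Phi_L\Big]=\Gamma_{-\nu}[\psi].\tag{2.4}$$

The coefficient of $\nu$ gives $\Phi_1$, up to an additive constant. The coefficient of $\nu^L$ gives $\Phi_L$ in terms of $\Phi_1,\dots,\Phi_{L-1}$. For example,

$$\Phi_2=\frac12\sum_{i,k}b'''(\eta_i)b'''(\eta_k)H_{ik}^3-\frac12\sum_ib''''(\eta_i)H_{ii}^2 .$$

For $L\ge2$, $\Phi_L$ is a graph polynomial of order $L$. Indeed, $\psi_G$ has the form (2.1). Replacing a vertex of a bridgeless graph by a derivative of an earlier $\Phi_{L'}$ creates no bridge and adds $L'$ to the cycle number.

**Remark 1.** Formally, (2.4) says that the prior predictive density of the sufficient statistic is flat. This is the postulate by which Bayes justified the uniform prior for a binomial probability [24]. The canonical trace density of deformation quantization [12] is an analogous formal series.

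**Non-canonical links.** Here $\Phi=\Phi_1$ and $\Delta=\Delta_2+\dots+\Delta_K$. Each $\Delta_L$ is a rooted graph polynomial of order $L$, given by the finite recursion (A.7). There is no offset when $K=1$. Under the conditions below, $\|\Delta\|_\infty=O((\bar sd/n)^2)$.

## 3 Asymptotic Theory

**Condition 1.** On a neighborhood of $\mathcal J$, the function $\xi$ is smooth, satisfies $\xi'>0$, and takes values in the interior of the natural parameter space. On that neighborhood, $-\ell''(\eta;y)\ge c$ for every possible response $y$.

This holds for every canonical link, for the probit and complementary log-log links, and for negative binomial regression with the log link.

**Condition 2.** Every row of every $X_j$ has squared norm at most $Cd$, and $cn\|\beta\|^2\le\|X_S\beta\|^2\le Cn\|\beta\|^2$ for all $|S|\le2\bar s$. Moreover,

$$\bar sd\le n^{1-\gamma}\quad\text{for a fixed }\gamma>\frac1{2K+2}.$$

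The first part is the usual sparse eigenvalue condition, with B-splines scaled by $\sqrt d$. The second part permits any exponent below $3/4$ when $K=1$, below $5/6$ when $K=2$, and below one when $K$ is large enough.

**Condition 3.** The true predictor is $\eta_0=\eta^*+\delta_0$, where $\eta^*=X_{S_0}\beta_0$ and $s_0=|S_0|\le\bar s$. The entries of $\eta_0$ and $\eta^*$ lie in a fixed compact subset of the interior of $\mathcal J$. The approximation error satisfies

$$\|\delta_0\|^2\le C(d+\log(np)),\qquad \omega^2\|\delta_0\|^2\,\bar sd/n\to0.$$

For $\alpha$-smooth components with $\alpha>1/2$, suppose as in [2] that $\|\delta_0\|^2\lesssim s_0nd^{-2\alpha}$. The choice $d\asymp n^{1/(2\alpha+1)}$ is then allowed for bounded $\bar s$. The choice $d\asymp(\bar sn)^{1/(2\alpha)}\log n$ gives $\|\delta_0\|\to0$, and allows $\bar s=n^a$ for every $a<(2\alpha-1)/(2\alpha+1)$.

We write $\mathbb P_0$ and $\mathbb E_0$ for the true law and its expectation. The results are uniform over designs and parameters satisfying the stated conditions.

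### 3.1 Bias of the Posterior Mean

**Theorem 1.** *Suppose that Conditions 1–3 hold with $\delta_0=0$. For every $S\supset S_0$ with $|S|\le\bar s$,*

$$\big\|\mathbb E_0\,\mathbb E(\beta_S\mid S,y)-\beta_0\big\|\le C(\bar sd/n)^{K+1}.$$

*Proof.* Appendix B.

Under Condition 2, the bias of the entire coefficient vector is thus $o(n^{-1/2})$. This is smaller than the standard error of a single coefficient.

### 3.2 Model Selection Consistency

**Theorem 2.** *Suppose that Conditions 1–3 hold. There are constants $M_1,M_2$ such that, if*

$$\lambda\ge M_1\omega^3(d+\log(np))\qquad\text{and}\qquad\min_{j\in S_0}\|\beta_{0j}\|^2\ge M_2\lambda/n,$$

*then $\mathbb E_0\Pi(S=S_0\mid y)\to1$.*

*Proof.* Appendix B.

Consider logistic or probit regression with $d=1$ and $p\ge n$. Theorem 2 allows $s_0=n^{1-\gamma}$ and coefficients of order $\sqrt{\log p/n}$. Signals of this order are needed even in the Gaussian model with an orthogonal design. The exponent of $s_0$ cannot exceed one, since the coefficients would then be unidentifiable.

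**Remark 2.** Condition 3 bounds the predictor only at the design points, so it is compatible with large $s_0$. If the $\beta_{0j}$ have the minimal norm and independent uniform directions, their total contribution to $\|\eta^*\|_\infty$ is $O(\sqrt{s_0\lambda\log n/n})$ with high probability.

### 3.3 Uncertainty Quantification

Let $\hat\beta$ be the posterior mean within the most probable model. Let $A$ be a deterministic matrix with at most $n^C$ rows of unit norm, acting on the coordinates of model $S_0$. Put

$$\Sigma=A\{X_{S_0}'W(\eta^*)X_{S_0}/n\}^{-1}A'.$$

**Theorem 3.** *Suppose that the assumptions of Theorem 2 hold and that $\|\delta_0\|\to0$. With suprema over all rectangles $\mathcal R$,*

$$\sup_{\mathcal R}\big|\Pi(\sqrt nA(\beta-\hat\beta)\in\mathcal R\mid y)-N(0,\Sigma)(\mathcal R)\big|\to0\quad\text{in probability},$$

$$\sup_{\mathcal R}\big|\mathbb P_0(\sqrt nA(\hat\beta-\beta_0)\in\mathcal R)-N(0,\Sigma)(\mathcal R)\big|\to0 .$$

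*Consequently, if $\hat r$ is the posterior $q$-quantile of $\|A(\beta-\hat\beta)\|_\infty$ for a fixed $q\in(0,1)$, then $\mathbb P_0(\|A(\hat\beta-\beta_0)\|_\infty\le\hat r)\to q$.*

*Proof.* Appendix B.

The rows of $A$ may be the normalized basis vectors on a polynomially fine grid. This gives simultaneous credible bands for the basis expansions of all active components. The matrix $\Sigma$ is the information bound of an oracle who knows $S_0$.

## 4 Conclusion

With a suitable prior, Bayesian selection and inference in non-Gaussian GAMs remain valid for models of size $n^{1-\gamma}$, for any $\gamma>0$.

Some limitations remain. We use a point-mass spike, a known range for the predictor, and a known cap on the model size. Condition 1 excludes gamma regression with the log link. We do not know whether the offset can be avoided for non-canonical links, or whether letting $K$ grow reaches size $n/\mathrm{polylog}(n)$. For fixed $K$, the unnormalized density (2.3) can be evaluated in polynomial time, but we have not studied sampling across models.

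## References

[1] Arellano, M. and Bonhomme, S. (2009). Robust priors in nonlinear panel data models. *Econometrica*, 77:489–536.

[2] Bai, R. (2021). Spike-and-slab group lasso for consistent estimation and variable selection in non-Gaussian generalized additive models. arXiv:2007.07021.

[3] Barber, R. F., Drton, M., and Tan, K. M. (2016). Laplace approximation in high-dimensional Bayesian regression. In *Statistical Analysis for High-Dimensional Data*. Springer.

[4] Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[5] Chernozhukov, V., Chetverikov, D., and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *The Annals of Probability*, 45:2309–2352.

[6] Etingof, P. (2024). Mathematical ideas and notions of quantum field theory. arXiv:2409.03117.

[7] Even, S. and Tarjan, R. E. (1976). Computing an st-numbering. *Theoretical Computer Science*, 2:339–344.

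[8] Firth, D. (1993). Bias reduction of maximum likelihood estimates. *Biometrika*, 80:27–38.

[9] Hartigan, J. A. (1965). The asymptotically unbiased prior distribution. *The Annals of Mathematical Statistics*, 36:1137–1152.

[10] Jackiw, R. (1974). Functional evaluation of the effective potential. *Physical Review D*, 9:1686–1701.

[11] Jensen, J. L. (1995). *Saddlepoint Approximations*. Oxford University Press.

[12] Karabegov, A. V. (1998). On the canonical normalization of a trace density of deformation quantization. *Letters in Mathematical Physics*, 45:217–228.

[13] Katsevich, A. (2023). Improved dimension dependence in the Bernstein von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.

[14] Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 57:351–386.

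[15] Lee, J., Chae, M., and Martin, R. (2025). Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359.

[16] Lempel, A., Even, S., and Cederbaum, I. (1967). An algorithm for planarity testing of graphs. In *Theory of Graphs*. Gordon and Breach.

[17] Li, H. and Lu, X. (2026). Bernstein–von Mises theorem for sparse generalized linear models. arXiv:2605.27137.

[18] Lin, L., Su, F., Mou, W., Ding, P., and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

[19] Mingo, J. A. and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. *Journal of Functional Analysis*, 262:2272–2288.

[20] Narisetty, N. N., Shen, J., and He, X. (2019). Skinny Gibbs: A consistent and scalable Gibbs sampler for model selection. *Journal of the American Statistical Association*, 114:1205–1217.

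[21] Parisi, G. and Wu, Y.-S. (1981). Perturbation theory without gauge fixing. *Scientia Sinica*, 24:483–496.

[22] Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *The Annals of Statistics*, 16:356–366.

[23] Saumard, A. and Wellner, J. A. (2014). Log-concavity and strong log-concavity: A review. *Statistics Surveys*, 8:45–114.

[24] Stigler, S. M. (1982). Thomas Bayes's Bayesian inference. *Journal of the Royal Statistical Society, Series A*, 145:250–258.

[25] Yang, Y., Wainwright, M. J., and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *The Annals of Statistics*, 44:2497–2532.

## A Expansion of the Posterior

By Condition 2, for $|S|\le2\bar s$ the orthogonal projection $P$ onto $V_S$ has diagonal entries at most $h=C\bar sd/n\le Cn^{-\gamma}$. Throughout, $\kappa$ is an arbitrarily large fixed exponent, on which constants may depend. Unless marked otherwise, $\mathbb P$ and $\mathbb E$ refer to data generated with predictor $\eta^*$.

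### A.1 Bounds for Graph Sums

**Lemma A.1.** *Let $U$ have orthonormal columns and rows $u_1,\dots,u_n$ with $\|u_i\|^2\le h$. Let $G$ be bridgeless with cycle number $L\ge1$. Form the sum (2.1) with vertex weights in $[-1,1]$ and a matrix $UM_eU'$ on each edge $e$, where $\|M_e\|\le1$.*

*(a) If one index is fixed, the sum over the others is at most $h^L$ in absolute value. The row at the fixed vertex may be replaced by any vector of norm at most $\sqrt h$.*

*(b) For any edge $e$, the sum over all indices is at most $h^{L-1}\|M_e\|_*$ in absolute value, where $\|\cdot\|_*$ is the nuclear norm.*

*Proof.* In (b) we may assume that $M_e=xz'$ for unit vectors $x,z$. Both claims are immediate for a single loop. We use induction on the number of edges.

Suppose that $G$ is the union of two edge-disjoint subgraphs, each with an edge, that share exactly one vertex $v$. Both are bridgeless, and their cycle numbers add. Keep one that contains the fixed vertex or $e$. By (a), the other can be absorbed into the weight at $v$, and induction applies.

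Otherwise $G$ has no loop and no cut vertex. In case (a), let $e$ be any edge at the fixed vertex. By the $st$-numbering theorem [7, 16], we can order the vertices so that the endpoints of $e$ are first and last, and every other vertex has an earlier and a later neighbor. In case (a), put the fixed vertex first.

Cut $e$ and direct all other edges forward. A summed vertex with $k\ge1$ incoming and $l\ge1$ outgoing legs acts on tensors as

$$\sum_ia_i\,u_i^{\otimes l}(u_i^{\otimes k})'.$$

The matrix with rows $u_i^{\otimes k}$ has Gram matrix $(UU')^{\circ k}$, the entrywise power. By Schur's inequality, this Gram matrix has norm at most $h^{k-1}$. The vertex operator therefore has norm at most $h^{(k+l-2)/2}$.

The graph sum is a composition of these operators and the edge matrices, tensored with identities. In (b), the two ends of $e$ carry $x$ and $z$, and the exponents add up to $\sum_v(\deg v-2)/2=L-1$. In (a), the fixed vertex contributes $h^{\deg v/2}$ instead, which gives one more factor $h$. ∎

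### A.2 A Smooth Extension

Let $\Omega=\{\|y\|_\infty\le C\omega\}$, with $C$ chosen so that $\mathbb P(\Omega^c)+\mathbb P_0(\Omega^c)\le n^{-\kappa}$.

Expand $\ell(\eta_i+\Delta_i;y_i)$ in $\Delta_i$ to a high fixed order. Powers of $\Delta_i$ are rooted graphs glued at their roots. Hence, for $y\in\Omega$ and $\eta\in\mathcal J^n$, the log-likelihood plus $\Phi_S$ equals

$$\Lambda_S(\eta)=\sum_i\ell(\eta_i;y_i)+\sum_{L\ge1}\Psi_L(\eta)$$

up to a uniform error $O(n^{-\kappa})$. The second sum is finite and $\Psi_1=\Phi_1$. For $L\ge2$, $\Psi_L$ is a graph polynomial of order $L$ in which one vertex may carry a factor $y_i$. For canonical links, $\Psi_L=\Phi_L$ for $L\le K$, and there is no error.

We extend $\Lambda_S$ to $\mathbb R^n$ as follows. Extend $I$ and all vertex weights to bounded smooth functions with bounded derivatives, keeping $I\ge c$. Extend $\ell$ by replacing $\ell''$ with $\vartheta\ell''-(1-\vartheta)c$. Here $\vartheta$ is a smooth cutoff that equals one on $\mathcal J$ and is supported in the neighborhood of Condition 1.

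By (2.2) and Lemma A.1(a),

$$\|\nabla^{k+1}\Psi_L(\eta)[v_1,\dots,v_k,\cdot]\|_\infty\le C_k(1+\|y\|_\infty)\,h^L\prod_a\|v_a\|_\infty.\tag{A.1}$$

The operator norm of a symmetric matrix is at most its $\ell_\infty\to\ell_\infty$ norm. So on $\Omega$, for large $n$,

$$c\preceq-\nabla^2\Lambda_S\preceq C\omega.\tag{A.2}$$

For canonical links, (A.2) holds for all $y$ and without the factor $\omega$.

If $S\subset T$ and $|T|\le2\bar s$, then $H_T-H_S$ has bounded norm and rank $d|T\setminus S|$. Replace the edges one at a time and use Lemma A.1(b). For $\Phi_1$, use the Schur complement and Condition 2. On $\Omega$ this gives

$$\sup_\eta|\Lambda_T(\eta)-\Lambda_S(\eta)|\le C\omega d\,|T\setminus S|.\tag{A.3}$$

Let $\widetilde\Pi_S$ be the law on $V_S$ with density proportional to $e^{\Lambda_S}$, and let $m_S(y)$ be its mean.

### A.3 The Langevin Expansion

Fix $S\supset S_0$ with $|S|\le2\bar s$. Write $H=H_S(\eta^*)$, $W=W(\eta^*)$ and $\varepsilon=y-\mathbb Ey$. This subsection uses the design only through the bound $h$. Write

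$$\nabla\Lambda_S(\eta^*+\chi)=-W\chi+\mathcal N(\chi),$$

and expand $\mathcal N$ in powers of $\chi$. Each term has some degree $k$ in $\chi$, contains $e\in\{0,1\}$ factors of $\varepsilon$, and comes from $\Psi_L$ or from the likelihood ($L=0$). Since $\mathbb E\ell'=0$ and $\mathbb E\ell''=-I$, every term has $e+2L\ge1$ or $k\ge2$.

Substitute $\chi=\sum_{j\ge1}\chi^{(j)}$. Give a term containing $\chi^{(j_1)},\dots,\chi^{(j_k)}$ the *weight* $e+2L+j_1+\dots+j_k$. Let $\mathcal N_j$ be the sum of the terms of weight $j$. It involves only $\chi^{(1)},\dots,\chi^{(j-1)}$, and $\mathcal N_1$ is the score vector.

Let $w$ be a Brownian motion independent of $y$. Let $\zeta$ be the stationary solution of $d\zeta=-\zeta\,dt+\sqrt2H^{1/2}dw$, so that $\mathbb E\zeta_t\zeta_u'=e^{-|t-u|}H$. Define stationary processes recursively by

$$\chi^{(j)}_t=1\{j=1\}\,\zeta_t+\int_{-\infty}^te^{-(t-u)}H(\mathcal N_{j,u}-\mathbb E\mathcal N_j)\,du.\tag{A.4}$$

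Each $\chi^{(j)}$ has mean zero and lies in $V_S$.

**Lemma A.2.** *For every unit vector $v$ and every integer $q\ge1$,*

$$\mathbb E(v'\chi^{(j)})^{2q}\le C_{j,q}\,h^{(j-1)q}.$$

*As a function of $\eta^*$, $\mathbb E\mathcal N_j$ is a finite sum of rooted graph polynomials of orders at least $j/2$.*

*Proof.* Unwind (A.4). This gives a finite sum of expressions indexed by trees, integrated against probability measures on the time variables. Each node of a tree is a term of $\mathcal N$. It is a single vertex if $L=0$, and a bridgeless graph with cycle number $L$ otherwise. It is joined to its parent by an edge $H$, and the subtree below that edge is centered.

Call the factors $\varepsilon_i$ and $\zeta_{t,i}$ *noises*. Each node carries at most one factor $\varepsilon_i$. The weight of a tree is its number of noises plus twice the total cycle number of its nodes.

For the moment bound, attach $2q$ trees to a common root. For $\mathbb E\mathcal N_j$, use one tree, rooted at the free index, whose top node is not centered. Fix all indices and times. Expand the expectation as a sum, over partitions of the noises, of products of joint cumulants.

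Call a subtree *closed* for a partition if its noises form a union of blocks. Replacing a subtree by its expectation keeps exactly the partitions for which it is closed. Centering therefore multiplies the term of each partition by $\prod(1-1\{\text{subtree closed}\})$. Only partitions with no closed centered subtree remain.

A block with nonzero cumulant is of one of two kinds.

- A pair of Gaussian noises adds an edge $H$, and raises the cycle number by one.
- A set of $k\ge2$ factors $\varepsilon$ forces their indices to coincide. This merges $k$ distinct vertices, and raises the cycle number by $k-1\ge k/2$.

The resulting graph thus has cycle number at least half the total weight. No tree edge is a bridge, because some block links the subtree below it to the outside. All other edges lie on cycles by construction. The vertex weights are smooth functions of $\eta_i^*$, and the time integrals are numerical constants. This proves the second claim.

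For the first claim, apply Lemma A.1(a) with the row $\sqrt h\,U'v$ at the root, where $U$ is an orthonormal basis of $V_S$. It gives $h^q\,\mathbb E(v'\chi^{(j)})^{2q}\le C_{j,q}h^{jq}$. ∎

Fix a large integer $R\ge2K$ and put

$$\hat\chi=\sum_{j\le R}\chi^{(j)},\qquad B=\sum_{j\le R}\mathbb E\mathcal N_j=\sum_{L\ge1}B_L,$$

where $B_L$ collects the graphs with cycle number $L$. Then $\|B_L\|_\infty\le Ch^L$. Only weights $j\le2L$ contribute to $B_L$, so $B_1,\dots,B_K$ do not depend on $R$.

**Lemma A.3.** *Let $R$ be large enough. For each $y\in\Omega$, one can couple $\eta\sim\widetilde\Pi_S$ with $\hat\chi_0$ so that*

$$\mathbb E\big[\|\eta-\eta^*-\hat\chi_0\|\mid\Omega\big]\le C\|PB\|+Cn^{-\kappa}.$$

*For the law with density proportional to $e^{\Lambda_S(\eta)-B'\eta}$, the same bound holds without the term $\|PB\|$.*

*Proof.* Let $r=\mathcal N(\hat\chi)-\sum_{j\le R}\mathcal N_j$. The $i$th coordinate on $V_S$ is a linear functional of norm at most $\sqrt h$. By Lemma A.2, the $L^{2q}$ norm of $\|\chi^{(j)}\|_\infty$ is thus at most $Cn^{1/(2q)}h^{j/2}$. For large fixed $q$, this is at most $Ch^{j/3}$.

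The vector $r$ consists of finitely many terms of weight greater than $R$, and a Taylor remainder of degree $R+1$. By (A.1) and Hölder's inequality,

$$\mathbb E\|r\|\le C\sqrt n\,(\log n)\,h^{R/3}\le n^{-\kappa}$$

for large $R$.

Since $HW$ is the identity on $V_S$, (A.4) gives

$$d\hat\chi=H\{\nabla\Lambda_S(\eta^*+\hat\chi)-B-r\}\,dt+\sqrt2H^{1/2}dw.$$

Given $y$, let $\chi$ solve this equation without $B$ and $r$, driven by the same $w$. Start it at time $-t_0$ with $\eta^*+\chi\sim\widetilde\Pi_S$. This law is invariant.

The difference $z=\chi-\hat\chi$ satisfies $z'WH=z'$. So (A.2) yields

$$\frac{d}{dt}\frac{z'Wz}{2}\le-c\|z\|^2+\|z\|\,(\|PB\|+\|r\|).$$

By Gronwall's inequality,

$$\|z_0\|\le Ce^{-ct_0}\|z_{-t_0}\|+C\int_0^\infty e^{-cu}(\|PB\|+\|r_{-u}\|)\,du.\tag{A.5}$$

Take $t_0$ large, depending on $y$, and then take expectations. For the second claim, keep $B$ in the equation for $\chi$. ∎

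### A.4 Cancellation of the Bias

**Lemma A.4.** *For the priors of Section 2.2, $PB_L=0$ for all $L\le K$. Hence $\|PB\|\le C\sqrt n\,h^{K+1}$.*

*Proof.* **Part I: First order.** We have $\chi^{(1)}=H\mathcal N_1+\zeta$, whose covariance is $2H$. Therefore

$$B_{1,i}=H_{ii}\{\operatorname{Cov}(\ell'',\ell')+\mathbb E\ell'''\}+\partial_i\Phi_1=-I'(\eta_i^*)H_{ii}+\partial_i\Phi_1=0.\tag{A.6}$$

The second equality follows by differentiating the identity $\mathbb E_\eta\ell''=-I(\eta)$.

**Part II: Non-canonical links.** Suppose that $\Delta_2,\dots,\Delta_{L-1}$ have been defined. Let $B_L^\circ(\eta^*)$ be the vector $B_L$ computed with these offsets alone. Define

$$\Delta_L(\eta)=W(\eta)^{-1}B_L^\circ(\eta).\tag{A.7}$$

By Lemma A.2, this is a rooted graph polynomial of order $L$.

Every term of $\mathcal N$ involving $\Delta_L$ has weight at least $2L$. Those of larger weight contribute only to cycle numbers above $L$. Since $\mathbb E\ell'=0$, the contribution of weight exactly $2L$ is

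$$\mathbb E\,\nabla\sum_i\ell'(\eta_i;y_i)\Delta_{L,i}(\eta)\Big|_{\eta=\eta^*}=-W\Delta_L(\eta^*).$$

Adding $\Delta_L$ thus leaves $B_1,\dots,B_{L-1}$ unchanged and makes $B_L=0$.

**Part III: Canonical links.** The claim is an exact identity for each fixed design, so we may prove it by fixed-dimensional asymptotics. Fix $n$ and $X_S$, with $D$ columns. Replicate each row $N$ times, and let $\nu=1/N\to0$. An unrooted graph sum with cycle number $L$ is then multiplied by $\nu^{L-1}$, and a rooted one by $\nu^L$.

Let $\bar t$ be the average of the $N$ copies of $X_S'y$. The extended posterior density is proportional to

$$\exp\{(\beta'\bar t-F_\nu(\beta))/\nu\},\qquad F_\nu=\psi-\sum_{L\le K}\nu^L\Phi_L.$$

We use the following standard form of Laplace's expansion ([10]; [6, Chapter 3]). For smooth strongly convex $F$, the asymptotic series in $\nu$ of

$$t\mapsto\nu\log\Big[(2\pi\nu)^{-D/2}\int e^{(\beta't-F(\beta))/\nu}\,d\beta\Big]$$

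is the formal Legendre transform of $\Gamma_\nu[F]$. The expansion is locally uniform in $t$ and in smooth parameters of $F$, and may be differentiated in $t$.

Let $\varphi_\nu$ be the Legendre transform of $\Gamma_{-\nu}[\psi]$, truncated after $\nu^K$. By (2.4), the posterior mean is $\nabla\varphi_\nu(\bar t)+O(\nu^{K+1})$ when $\bar t$ is near $\nabla\psi(\beta_0)$. Other values of $\bar t$ contribute an exponentially small amount to its expectation, because the posterior mean is Lipschitz in $\bar t$.

The $k$th cumulant of $\bar t$ is $\nu^{k-1}\nabla^k\psi(\beta_0)$. Taylor expansion therefore shows that the bias is

$$\sum_{L=1}^K\nu^LZ_L+O(\nu^{K+1}).$$

Here each $Z_L$ is a universal polynomial in $(\nabla^2\psi(\beta_0))^{-1}$ and finitely many tensors $\nabla^k\psi(\beta_0)$, $k\ge2$.

We claim that $Z_L=0$. It suffices to check this on a set of tensors with nonempty interior. We may therefore take $\beta_0=0$, and let $\psi$ be the cumulant generating function of a nondegenerate Gaussian law convolved with a compactly supported law. Then $\bar t$ has the density

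$$f_N(t)=\Big(\frac N{2\pi}\Big)^D\int\exp\Big\{\frac{(\beta+\mathrm iu)'t-\psi(\beta+\mathrm iu)}{-\nu}\Big\}\,du,\qquad \nabla\psi(\beta)=t.$$

Its saddlepoint expansion [11] is the Laplace series above with $\nu$ replaced by $-\nu$. Indeed, under the leading Gaussian factor, the increment $\mathrm iu$ has second moment matrix $-\nu(\nabla^2\psi)^{-1}$. Hence, near $\nabla\psi(0)$,

$$-\nu\nabla\log f_N=\nabla\varphi_\nu+O(\nu^{K+1}).$$

Now $\mathbb E\nabla\log f_N(\bar t)=0$ exactly. The Gaussian component gives $\mathbb E\|\nabla\log f_N(\bar t)\|^2=O(N)$, so values of $\bar t$ away from $\nabla\psi(0)$ again contribute negligibly. It follows that $Z_1=\dots=Z_K=0$. In the replicated GAM, the posterior mean of $\beta$ thus has bias $O(\nu^{K+1})$.

It remains to relate this bias to $B$. The replicated design has leverages at most $1/N$, so Lemma A.3 applies to it. In that design, let $m^{(a)}$ be the mean of the law with density proportional to $e^{\Lambda_S(\eta)-aB'\eta}$. The upper bound in (A.2) and the Cramér–Rao inequality give

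$$B'(m^{(0)}-m^{(1)})=\int_0^1\operatorname{Var}_a(B'\eta)\,da\ge c\|PB\|^2.$$

By Lemma A.3, $\mathbb Em^{(1)}-\eta^*$ is smaller than any fixed power of $\nu$ when $R$ and $\kappa$ are large. The event $\Omega^c$ is harmless here, since $m^{(1)}$ is Lipschitz in $y$. So $\|PB\|\le C\|\mathbb Em^{(0)}-\eta^*\|$, up to a negligible term.

Both norms carry a factor $\sqrt N$ from replication. In terms of the original design, we obtain $\|\sum_L\nu^LPB_L\|=O(\nu^{K+1})$. This forces $PB_1=\dots=PB_K=0$. ∎

## B Proofs of Main Results

### B.1 Proof of Theorem 1

We have $\mathbb E\hat\chi_0=0$ and $\mathbb E\|\hat\chi_0\|^2\le Cn$. Lemmas A.3 and A.4 therefore give, for every $S\supset S_0$ with $|S|\le2\bar s$,

$$\|\mathbb E[m_S\mid\Omega]-\eta^*\|\le C\sqrt n\,h^{K+1}\le Cn^{-c}.\tag{B.1}$$

**Lemma B.1.** *For every unit vector $v$ and every $t>0$,*

$$\mathbb P\big(|v'(m_S-\mathbb E[m_S\mid\Omega])|>C\omega\sqrt t\ \big|\ \Omega\big)\le2e^{-t}.$$

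*Proof.* The function $\Lambda_S$ depends on $y$ through $y'Q(\eta)$, where $Q_i$ is the extension of $\xi(\eta_i)$ plus rooted graph polynomials. Apply Lemma A.1(a), rooted at either of the two indices of the Jacobian of $Q$. It shows that this Jacobian has bounded absolute row and column sums. Hence $Q$ is $C$-Lipschitz, and each $Q_i$ is $C\sqrt h$-Lipschitz on $V_S$.

Put $F(y)=v'm_S(y)$. Change only $y_i$, by an amount $u_i$ with $|u_i|\le C\omega$. The resulting change in $F$ is

$$D_i=\frac{\operatorname{Cov}(v'\eta,\,e^{u_i\bar Q_i})}{\mathbb E\,e^{u_i\bar Q_i}}.$$

In this display and the next, moments are taken under $\widetilde\Pi_S$ at the original $y$, and $\bar Q_i$ is $Q_i$ minus its mean. The denominator is at least one. For any unit vector $a$, the Cauchy–Schwarz and Poincaré inequalities give

$$\Big(\sum_ia_iD_i\Big)^2\le C\sum_ia_i^2u_i^2\,\mathbb E\,e^{2u_i\bar Q_i}\le C\omega^2e^{C\omega^2h}.$$

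So $\sum_iD_i^2\le C\omega^2$ for every choice of the $u_i$.

Given $\Omega$, the $y_i$ remain independent. For a function of independent variables, the bound $\sum_i(F-\inf_{y_i}F)^2\le\sigma^2$ implies $\mathbb P(F-\mathbb EF>x)\le e^{-x^2/(2\sigma^2)}$ [4, Theorem 6.7]. Apply this to $F$ and $-F$. ∎

*Proof of Theorem 1.* Fix a small constant $c_0>0$. By (B.1), Lemma B.1 and the leverage bound,

$$\mathbb P(\|m_S-\eta^*\|_\infty>c_0\mid\Omega)\le2ne^{-c/(h\omega^2)}.\tag{B.2}$$

Outside this event, sub-Gaussian concentration gives $\widetilde\Pi_S(\mathcal J^n)\ge1-2ne^{-c/h}$. The actual posterior given $S$ is then within $O(n^{-\kappa})$ of $\widetilde\Pi_S$ in total variation. Their means differ by $O(n^{1-\kappa})$.

The exceptional events contribute negligibly to the expectations. Indeed, the actual posterior mean lies in $\mathcal J^n$, and Lemma B.1 controls $m_S$ on $\Omega$. The theorem now follows from (B.1) and Condition 2. ∎

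### B.2 Proof of Theorem 2

For $S\ne S_0$ with $|S|\le\bar s$, put

$$T=S\cup S_0,\qquad k_1=|S_0\setminus S|,\qquad k_2=|S\setminus S_0|,\qquad k=k_1+k_2.$$

We use the coordinates $z=\sqrt n\beta$. By Condition 2, the map $z\mapsto\eta$ is bi-Lipschitz. Let $\bar z$ be the mean of $z$ under $\widetilde\Pi_T$, let $z_0=\sqrt n\beta_0$, and put $a_n=d+\log(np)$.

**Part I: A good event.** For each $k$ there are at most $p^k$ sets $S$. The unit sphere in dimension $dk$ has a $1/2$-net with at most $5^{dk}$ points. Fix a large $M$. By (B.1) and Lemma B.1, outside a subset of $\Omega$ of probability at most $e^{-Ma_n}$,

$$\|(\bar z-z_0)_{S\triangle S_0}\|^2\le C\omega^2ka_n\quad\text{for all }S.\tag{B.3}$$

We also exclude the event in (B.2) for the model $S_0$.

These bounds are under $\mathbb P$. For a small fixed $a>0$, Taylor expansion of $b$ gives $\mathbb E(d\mathbb P_0/d\mathbb P)^{1+a}\le e^{C\|\delta_0\|^2}$. By Hölder's inequality, every event $E$ satisfies

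$$\mathbb P_0(E)\le e^{C\|\delta_0\|^2}\,\mathbb P(E)^{a/(1+a)}.$$

By Condition 3, both excluded events have $\mathbb P_0$-probability tending to zero if $M$ is large. So does $\Omega^c$. We work on the remaining event.

**Part II: Bayes factors.** Let $\mathcal M(S)=\int e^{\Lambda_S}\,dz_S$, integrated without the restriction to $\mathcal J^n$. Removing this restriction can only increase an integral. For $S_0$, it changes the integral by a factor $1+o(1)$. Thus

$$\frac{\Pi(S\mid y)}{\Pi(S_0\mid y)}\le2e^{\lambda(k_1-k_2)}\frac{\mathcal M(S)}{\mathcal M(S_0)}.$$

Let $\rho_1$ and $\rho_2$ be the marginal densities of $z_{S_0\setminus S}$ and $z_{S\setminus S_0}$ under $\widetilde\Pi_T$. A density on an empty set of coordinates is taken to be one. By (A.3), we have a bound of Savage–Dickey type,

$$\frac{\mathcal M(S)}{\mathcal M(S_0)}\le e^{C\omega dk}\,\frac{\rho_1(0)}{\rho_2(0)}.$$

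Let $\rho$ be any density on $\mathbb R^l$ with $c\preceq-\nabla^2\log\rho\preceq C\omega$. Its maximum lies between $(c/2\pi)^{l/2}$ and $(C\omega/2\pi)^{l/2}$. Its mode is within $\sqrt{l/c}$ of its mean $\bar x$. Expanding around the mode, and changing the constants, gives

$$-C\omega(\|\bar x\|^2+l)\le\log\rho(0)\le-c\|\bar x\|^2+C\omega l.$$

By (A.2), this applies to $\rho_1$ and $\rho_2$. Using (B.3) and the signal condition, we obtain

$$\log\frac{\mathcal M(S)}{\mathcal M(S_0)}\le-c\|\bar z_{S_0\setminus S}\|^2+C\omega\|\bar z_{S\setminus S_0}\|^2+C\omega dk\le-\frac c2M_2\lambda k_1+C\omega^3ka_n.$$

**Part III: Summation.** Choose $M_2$ so that $cM_2\ge4$. Choose $M_1\ge4$ so that $C\omega^3a_n\le\lambda/2$. The posterior odds of $S$ against $S_0$ are then at most $2e^{-\lambda k/2}$. Hence

$$\Pi(S\ne S_0\mid y)\le2\sum_{k\ge1}p^ke^{-\lambda k/2}\to0.\qquad∎$$

### B.3 Proof of Theorem 3

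Since $\|\delta_0\|\to0$, the laws $\mathbb P_0$ and $\mathbb P$ merge in total variation. By Theorem 2 and the proof of Theorem 1, we may replace the posterior by $\widetilde\Pi_{S_0}$, and $\hat\beta$ by the corresponding mean.

The $k$th entry of $\sqrt nA(\beta-\beta_0)$ equals $v_k'(\eta-\eta^*)$ for some $v_k\in V_{S_0}$ with $\|v_k\|\asymp1$. Moreover, $v_k'Hv_l=\Sigma_{kl}$.

Apply Lemma A.2 with a large fixed $q$ to bound $\max_k|v_k'\chi^{(j)}|$ for $2\le j\le R$. Together with Lemmas A.3 and A.4, this gives a coupling with

$$\mathbb E\Big[\max_k|v_k'(\eta-\eta^*-H\mathcal N_1-\zeta_0)|\ \Big|\ \Omega\Big]\le Cn^{-c}.$$

Here $\zeta_0\sim N(0,H)$ is independent of $y$. Taking conditional expectations given $y$, and then subtracting, we find that in the maximum norm

$$\sqrt nA(\hat\beta-\beta_0)=(v_k'H\mathcal N_1)_k+O_P(n^{-c}),\qquad \sqrt nA(\beta-\hat\beta)=(v_k'\zeta_0)_k+O_P(n^{-c}).$$

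The vector $(v_k'\zeta_0)_k$ is exactly $N(0,\Sigma)$. The vector $(v_k'H\mathcal N_1)_k$ has covariance $\Sigma$. Its entries are sums of independent sub-exponential variables, with coefficient vectors satisfying $\|Hv_k\|\le C$ and $\|Hv_k\|_\infty\le C\sqrt h$. By [5, Proposition 2.1], applied with $B_n=C\sqrt{nh}$, its rectangle probabilities differ from those of $N(0,\Sigma)$ by at most $C(h\log^7n)^{1/6}\to0$.

Finally, Nazarov's inequality [5, Lemma A.1] shows that moving the faces of a rectangle by $x$ changes its $N(0,\Sigma)$-probability by at most $Cx\sqrt{\log n}$. The remainders are therefore negligible, which proves both limits. The coverage statement follows because the maximum norm of an $N(0,\Sigma)$ vector has a continuous distribution. ∎
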